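# Sharp settling-time limits for passivity-based phase-locked loops with fixed integral gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized arctangent (ATAN) and synchronous reference frame (SRF) phase-locked loops of Zonetti et al., whose proportional term may be any sign-preserving function of the detector output, and determine how much speed this freedom can provide. We assume a constant grid frequency, exact measurements, a continuous nonlinearity and a fixed integral gain. The initial errors range over a sublevel set of the storage function on which the detector is monotone. To shrink this set by a factor $e^{-L}$, the best conventional ATAN loop needs a normalized time $(1+o(1))L$ as $L\to\infty$. We prove that the optimal time is $(3(\pi/2)^{1/3}+o(1))L^{2/3}$ over nondecreasing nonlinearities and $2\sqrt L+O(1)$ over all nonlinearities. If one nonlinearity must serve every $L$, the constant $2$ becomes $2\sqrt2$. Each lower bound is matched by a construction.

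## I. Introduction

A grid-connected converter relies on a phase-locked loop (PLL) to recover the angle and frequency of the grid voltage after a disturbance. The time needed for this recovery limits the speed of the controllers that use the estimates. With a fixed integral gain, raising the proportional gain helps only up to critical damping. Beyond that value the loop develops a slow mode.

Zonetti, Gomis-Bellmunt, Prieto-Araujo and Cheah-Mañe [1] showed that the passivity argument behind the SRF- and ATAN-PLL survives when the proportional term is replaced by any function $\Phi$ with $s\Phi(s)>0$ for $s\ne0$. Their simulations, run with a common integral gain, indicate that shaping $\Phi$ improves the response, but they do not quantify the possible improvement. Related work treats almost global stability [2], [3] and the lock-in range [4].

After normalization, the loop is the oscillator $\ddot z+\phi(\dot z)+z=0$. Vázquez [5] and Amann and Díaz [6] studied its special orbits that stop in finite time under sublinear friction. Attouch, Boţ and Csetnek [7] proved convergence rates for monotone friction, and Lelas et al. [8] optimized linear friction for a finite tolerance. Critical damping can also be beaten with more information. Ghisi, Gobbino and Haraux [9] obtain any prescribed uniform decay after a quarter period, using a time-dependent coefficient. Ruderman [10] reports Gaussian-type decay under a singular feedback of both states, which in a PLL would require the unknown frequency error. To our knowledge, the optimal worst-case settling time under a static law $\phi$ has not been determined.

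Here we determine it asymptotically, under the assumptions of Section II. For a relative tolerance $e^{-L}$, the optimal normalized times are as follows.

| Nonlinearity | Optimal worst-case settling time |
|---|---|
| linear (classical) | $(1+o(1))\,L$ |
| nondecreasing | $\big(3(\pi/2)^{1/3}+o(1)\big)L^{2/3}$ |
| arbitrary | $2\sqrt L+O(1)$ |

The lower bounds rest on one observation: a gain that makes one trajectory fast makes a neighbouring trajectory slow. The optimal designs ensure that each trajectory suffers this delay only once. Our monotone design adapts from [9] the idea of alternating strong damping with a free quarter turn. There the alternation follows a clock, whereas here it must follow the amplitude, and this is what creates a speed limit.

Section II states the problem. Sections III and IV prove the lower bounds for arbitrary and monotone nonlinearities, and Section V gives the matching designs. Section VI draws the consequences for the two PLLs, and Section VII concludes.

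**Notation.** Logarithms are natural, $\epsilon\in(0,1)$ is the tolerance and $L:=\log(1/\epsilon)$. Asymptotic statements refer to $L\to\infty$, and all constants implied by $O(\cdot)$ are absolute. The Lebesgue measure of a set $A$ is $|A|$.

## II. Problem setup

Let $\delta$ and $\tilde\omega$ be the angle and frequency estimation errors. We work under two assumptions.

**Assumption 2.1.** The measured voltage is balanced and noise-free, with constant amplitude and frequency, and is not affected by the PLL. The reference angle error is zero.

**Assumption 2.2.** The gain $K_I>0$ is fixed. The designer chooses $K_P>0$ and a continuous function $\Phi$ with $s\Phi(s)>0$ for $s\neq0$.

The generalized PLLs of [1] then obey

$$\dot\delta=\tilde\omega-K_P\Phi(\tilde y),\qquad \dot{\tilde\omega}=-K_I\tilde y .\tag{2.1}$$

For the gATAN-PLL, $\tilde y=\delta$ when $|\delta|<\pi$. For the gSRF-PLL, $\tilde y=\gamma^2V^2\sin\delta$, where $V$ is the voltage amplitude and $\gamma^2=3/2$. We start with the former and return to the latter in Section VI.

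Fix $\varrho\in(0,\pi)$ and let the initial errors range over the invariant set $\delta^2+\tilde\omega^2/K_I\le\varrho^2$. Measure time in units of $1/\sqrt{K_I}$ and put

$$x:=\frac{\delta}{\varrho},\qquad w:=\frac{\tilde\omega}{\varrho\sqrt{K_I}},\qquad \phi(x):=\frac{K_P\Phi(\varrho x)}{\varrho\sqrt{K_I}} .$$

The initial set becomes the unit disc, and (2.1) becomes

$$\dot x=w-\phi(x),\qquad \dot w=-x .\tag{2.2}$$

This is the oscillator of Section I, with $z=-w$. We call $\phi$ *admissible* if it is continuous and $x\phi(x)>0$ for $x\ne0$. It need not be odd, and only its values on $[-1,1]$ matter.

The radius $R:=\sqrt{x^2+w^2}$ satisfies $R\dot R=-x\phi(x)$, so it decreases strictly while it is positive. The worst-case settling time is

$$T_\phi(\epsilon):=\inf\{t\ge0:\ R(t)\le\epsilon\ \text{ for every solution with }R(0)\le1\}.$$

Uniqueness of solutions is not assumed.

**Problem 2.3.** Find the infimum of $T_\phi(\epsilon)$ over all admissible $\phi$, and over all nondecreasing admissible $\phi$.

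The linear case $\phi(x)=\kappa x$ gives a baseline. The eigenvalues have product $1$, so one of them has real part at least $-1$, and $T_\phi(\epsilon)\ge L$. For $\kappa=2$ the transition matrix has norm

$$e^{-t}\big(t+\sqrt{1+t^2}\big),\tag{2.3}$$

so the linear optimum is $L+O(\log L)$.

We will use the following fact repeatedly. If $T_\phi(\epsilon)<\infty$, then a solution through a point with $\epsilon<R\le1$ can be continued backward to the unit circle. Otherwise it would exist in the disc for all negative times, contradicting the definition of $T_\phi(\epsilon)$.

## III. Arbitrary nonlinearities

Let $M(a):=\max_{|x|\le a}|\phi(x)|$. Every nonzero solution satisfies

$$\dot R\ge-M(R),\tag{3.1}$$

so fast decay requires a large ratio $M(a)/a$. We first show that a large ratio also causes a delay.

**Proposition 3.1.** Let $\phi$ be admissible and $0<a<h\le\min\{M(a),1\}$. Then a solution starting at one of the points $(0,\pm h)$ satisfies $R(t)>a$ for $0\le t<h/a-1$. Consequently, if $T:=T_\phi(\epsilon)$ is finite, then

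$$M(a)\le(T+1)a\qquad\text{for }\ \epsilon\le a\le\frac1{T+2}.\tag{3.2}$$

*Proof.* After reflecting through the origin if necessary, we have $M(a)=\phi(x_*)$ for some $x_*\in(0,a]$. Start at $(0,h)$. For $t>0$, and as long as $w>0$, we have $x>0$, because $\dot x=w$ on the line $x=0$. Hence $w<h\le\phi(x_*)$, and the line $x=x_*$ cannot be reached. It follows that $w(t)\ge h-at$ while $w>0$, which proves the first claim.

If (3.2) failed, we could choose $h>(T+1)a$ and obtain $R(T)>a\ge\epsilon$, a contradiction. ∎

Balancing this delay against (3.1) gives an explicit limit.

**Proposition 3.2.** If $\phi$ is admissible and $T:=T_\phi(\epsilon)$ is finite, then

$$\epsilon\ \ge\ \frac{1}{(T+2)^2}\exp\Big(-\frac{(T+1)^2}{4}\Big).\tag{3.3}$$

In particular, $T_\phi(\epsilon)\ge2\sqrt L-1-o(1)$, uniformly in $\phi$.

*Proof.* Put $r_1:=1/(T+2)$ and $\Lambda:=\log(r_1^2/\epsilon)$. We may assume $\Lambda>0$, and must show that $T\ge2\sqrt\Lambda-1$. Let

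$$k:=\max\{M(a)/a:\ \epsilon\le a\le r_1\}.$$

By (3.2), $k\le T+1$. By (3.1), $\log R$ decreases at a rate of at most $k$ while $\epsilon\le R\le r_1$. If $k\le1$, then $T\ge\Lambda\ge2\sqrt\Lambda-1$.

If $k>1$, let $a$ be a maximizer. Apply Proposition 3.1 with $h=ka$, and continue the resulting solution backward to the unit circle. It needs a time of at least $k-1$ to pass from radius $ka$ to radius $a$. The remaining part of $[\epsilon,r_1]$ has logarithmic length at least $\log(r_1/\epsilon)-\log k\ge\Lambda$. Therefore

$$T\ge k-1+\Lambda/k\ge2\sqrt\Lambda-1 .\qquad∎$$

The bound increases when the nonlinearity cannot be retuned for each tolerance.

**Proposition 3.3.** Every admissible $\phi$ satisfies

$$\limsup_{L\to\infty}\ T_\phi(e^{-L})/\sqrt L\ \ge\ 2\sqrt2 .$$

*Proof.* Suppose that $T_\phi(e^{-s})\le C\sqrt s$ for all large $s$. Write $a=e^{-s}$ and define

$$G(s):=\int_a^1\frac{dr}{M(r)},\qquad\text{so that}\qquad G'(s)=\frac a{M(a)} .$$

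By (3.1), $G(s)\le T_\phi(a)$. By (3.2), $M(a)<1$ for large $s$.

If $M(a)>a$, apply Proposition 3.1 with $h=M(a)$ and continue backward to the unit circle. This solution needs a time of at least $\int_{M(a)}^1dr/M(r)\ge G(s)-1$ to reach radius $M(a)$. It needs a further $M(a)/a-1$ to reach radius $a$. Hence

$$G(s)+1/G'(s)\le C\sqrt s+2 .$$

The same inequality is immediate if $M(a)\le a$.

Let $\ell:=\liminf G(s)/\sqrt s\in[0,C]$. For every $\mu>0$ we eventually have $G'(s)\ge1/((C-\ell+\mu)\sqrt s)$. Integration gives $\ell\ge2/(C-\ell+\mu)$. Thus $2\le\ell(C-\ell)\le C^2/4$. ∎

## IV. Monotone nonlinearities

Suppose for now that $\phi$ is admissible, nondecreasing and of class $C^1$. Where $x\ne0$, let $p:=-\dot x/x=(\phi(x)-w)/x$ be the instantaneous decay rate. Differentiation gives

$$\dot p=1+p^2-up,\qquad u:=\phi'(x)\ge0 .\tag{4.1}$$

In particular, $\frac{d}{dt}\arctan p\le1$ when $p\ge0$. Raising $p$ from a small value to a large one therefore takes almost $\pi/2$.

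The next proposition bounds what can be gained while $p$ stays away from zero. The bound involves the delay of a second solution.

**Proposition 4.1.** Let $\phi$ be as above and $0<\mu<1\le B$. Consider a solution arc on $[0,\tau]$ along which $\mu\le p\le B$ and $|x|$ decreases from $x_0$ to $x_1>0$. Assume $|w(\tau)|\le x_1$. Call the solution starting at $(x(0),\phi(x(0)))$ the *companion* of the arc. Then there is a number $D\ge0$ with the following properties.

1. The companion satisfies $R\ge x_1$ for a time of at least $D-2$.
2. With $E:=\mu^{-2}(1+\log(B/\mu))$, every measurable $A\subset[0,\tau]$ satisfies

$$(1-\mu)\int_Ap\,dt\le\sqrt{|A|\,D}+E\tau .\tag{4.2}$$

*Proof.* We may assume $x>0$. Parametrize the arc by $s:=\log(x_0/x)\in[0,m]$. Then $ds=p\,dt$, and (4.1) reads $p'=p+1/p-u$.

At any zero of $\dot x$ we have $\ddot x=-x$. The companion therefore moves strictly to the left for as long as $x>0$. It reaches $x_1$, since otherwise its $w$ would decrease without bound. Its decay rate $q(s)$ is continuous on $[0,m]$, with $q(0)=0$. On $(0,m]$ it is positive and satisfies $q'=q+1/q-u$, with the same function $u(s)$. Integrals below are understood as limits at the left endpoint.

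The gap $g:=p-q$ satisfies

$$g'=g+\frac1p-\frac1q=g\Big(1-\frac1{pq}\Big).$$

It is positive at $s=0$, hence positive throughout. Define $D:=\int_0^mg\,ds$.

The companion reaches $x_1$ after the time

$$\int_0^m\frac{ds}q=D+\tau+g(0)-g(m)\ \ge\ D-g(m).$$

On arrival its ordinate is $w(\tau)+x_1g(m)\ge x_1(g(m)-1)$. From then on $0<x\le x_1$ for as long as the ordinate is positive. If $g(m)>2$, the ordinate thus remains at least $x_1$ for a further time $g(m)-2$. This proves the first property.

For the second, regard $r:=q/p\in[0,1)$ as a function of the time of the original arc. Then $r(0)=0$ and

$$r\dot r=(1-r)\Big(\frac{1+r}{p}-ur\Big).\tag{4.3}$$

Since $u\ge0$, this gives $\frac{d}{dt}r^2\le2/\mu$. Dividing (4.3) by $1-r$ and integrating also gives

$$\int_0^\tau ur\,dt=\int_0^\tau\frac{1+r}p\,dt-\int_0^{r(\tau)}\frac{\zeta\,d\zeta}{1-\zeta}\le\frac{2\tau}\mu .$$

Put $\ell:=\log(B/p)\in[0,\log(B/\mu)]$. By (4.1), $p\le u-\dot\ell$. Integrating by parts and discarding a nonpositive boundary term, we obtain

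$$\int_0^\tau r^2p\,dt\le\int_0^\tau ur\,dt+\int_0^\tau\ell\,\frac{d(r^2)}{dt}\,dt\le2\mu E\tau .\tag{4.4}$$

Finally,

$$1\le\sqrt{1-r}+r\le\sqrt{1-r}+\mu+\frac{r^2}{4\mu}.$$

Multiply by $p$ and integrate over $A$. Since $\int_0^\tau p^2(1-r)\,dt=D$, the Cauchy–Schwarz inequality gives $\int_Ap\sqrt{1-r}\,dt\le\sqrt{|A|D}$. Together with (4.4), this proves (4.2). ∎

We now combine this estimate with the cost $\pi/2$ of each acceleration.

**Proposition 4.2.** Uniformly over all nondecreasing admissible $\phi$,

$$T_\phi(\epsilon)\ge3(\pi/2)^{1/3}L^{2/3}-O(L^{5/9}\log L).$$

*Proof.* Approximate $\phi$ uniformly on $[-1,1]$ by smooth, strictly increasing functions $\phi_n$ with $\phi_n(0)=0$. By the Arzelà–Ascoli theorem, any sequence of corresponding solutions in the unit disc has a subsequence converging, uniformly on bounded time intervals, to a solution for $\phi$. Hence $T_{\phi_n}(2\epsilon)\le T_\phi(\epsilon)$ for large $n$. It therefore suffices to treat smooth $\phi$.

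We may assume that $L$ is large and that $T:=T_\phi(\epsilon)\le4L^{2/3}$. Set

$$B:=4L^{2/3}+2,\qquad\mu:=L^{-1/9},\qquad\Delta:=L^{8/9}\log L .$$

Then $EB=O(\Delta)$. By (3.2), $|\phi(x)|\le(B-1)|x|$ for $\epsilon\le|x|\le1/B$.

*Step 1: runs.* Call an arc of positive duration a *run* if $\epsilon\le|x|\le1/B$ and $p\ge\mu$ along it, and $|w|\le|x|$ at its end.

On a run with $x>0$, the sum $w+x$ decreases, so it is nonnegative throughout. Thus $-x\le w\le\phi(x)$, which implies $p\le B$ and $R\le1$. The case $x<0$ is symmetric. Every run therefore lasts at most $T$ and satisfies the hypotheses of Proposition 4.1.

Its companion starts at a radius of at most $Bx_0\le1$, so $D\le T+2\le B$. Taking $A=[0,\tau]$ in (4.2) shows that

$$\log(x_0/x_1)=O(\Delta)\quad\text{for every run}.\tag{4.5}$$

Let $D_*\le B$ be the supremum of $D$ over all runs, with $D_*=0$ if there are none.

*Step 2: a speed limit.* We claim that on any arc of duration $t$ in the annulus $\mathcal A:=\{\sqrt2\epsilon\le R\le1/B\}$, the quantity $\log R$ decreases by at most

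$$t\sqrt{D_*/(2\pi)}+O(\Delta).\tag{4.6}$$

Note that $t\le T$. Let $N:=\max\{|x|,|w|\}\in[R/\sqrt2,R]$. Almost everywhere, $-\dot N/N$ is at most $1$ where $|w|>|x|$, and equals $p$ where $|w|\le|x|$. Let $A$ be the compact set of times at which $|w|\le|x|$ and $p\ge1/\mu$. The decrease of $\log R$ is at most

$$\log\sqrt2+\frac t\mu+\int_Ap\,dt .$$

The first two terms are $O(\Delta)$.

Finitely many components of the relatively open set of times $\{x\ne0,\ p>\mu\}$ meet $A$. In each of them, keep the interval from its left endpoint to its last point in $A$, and discard intervals of length zero. On a retained interval $|x|$ decreases to a value of at least $\epsilon$, so the interval is a run.

At most one of these runs starts at the beginning of the arc. By (4.5), it contributes $O(\Delta)$ to the integral. Every other run starts with $p=\mu$. By (4.1), it spends outside $A$ a time of at least

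$$\alpha:=\arctan(1/\mu)-\arctan\mu\ge\pi/2-2\mu .$$

If $\tau_j$ is its duration and $A_j$ its intersection with $A$, then $\tau_j\ge|A_j|+\alpha\ge2\sqrt{\alpha|A_j|}$. Hence (4.2) gives

$$\int_{A_j}p\,dt\le(1+O(\mu))\,\tau_j\sqrt{D_*/(2\pi)}+2E\tau_j .$$

Summing over $j$ proves (4.6), because $\mu T\sqrt{D_*}+ET=O(\Delta)$.

*Step 3: a slow solution.* The annulus has logarithmic width $L-O(\log L)$, so (4.6) forces $D_*>0$ for large $L$. Choose a run with $D\ge D_*-1$, and continue its companion backward to the unit circle.

This solution spends a time of at least $D_*-3$ in the shell $x_1\le R\le Bx_0$. By (4.5), the shell has logarithmic width $O(\Delta)$. The solution crosses the rest of $\mathcal A$ on at most two arcs, whose total duration is at most $T+3-D_*$. Applying (4.6) to them gives

$$L-O(\Delta)\le(T+3-D_*)\sqrt{\frac{D_*}{2\pi}}\le\sqrt{\frac2\pi}\Big(\frac{T+3}3\Big)^{3/2}.$$

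The last inequality follows by maximizing over $D_*$. Solving for $T$ completes the proof. ∎

## V. Optimal designs

We prescribe the decay rate of one orbit and recover $\phi$ from it. For a locally Lipschitz function $\beta:[0,\infty)\to(0,\infty)$, put

$$F(S):=\int_0^S\frac{ds}{\beta(s)},\qquad Q:=\sup_{s\ge0}\big(F(s+1)-F(s)\big).$$

Call $\beta$ a *profile* if $Q<\infty$ and $e^{-s}\beta(s)\to0$ as $s\to\infty$. For $0<|x|\le1$, define

$$b(x):=\beta\Big(\log\frac1{|x|}\Big),\qquad W(x):=\int_0^x\frac{d\zeta}{b(\zeta)},\qquad\phi(x):=W(x)+x\,b(x),\tag{5.1}$$

with $W(0)=\phi(0)=0$. For $x=e^{-s}$,

$$\frac{W(x)}x=\int_0^\infty\frac{e^{-\zeta}\,d\zeta}{\beta(s+\zeta)}\le2Q .\tag{5.2}$$

Thus $\phi$ is odd, admissible and locally Lipschitz away from zero. With $\xi:=w-W(x)$, the system (2.2) becomes, for $x\neq0$,

$$\dot x=\xi-b(x)x,\qquad\dot\xi=-\xi/b(x).\tag{5.3}$$

This is a known factorization of Liénard equations; see, e.g., [11]. Large values of $b$ contract $x$, while small values contract $\xi$. We will keep $\beta$ large except near a sequence of *knots* $0=s_0<s_1<\cdots$ tending to infinity.

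**Proposition 5.1.** Let $\phi$ be given by (5.1). Suppose that $S,k>0$ satisfy

$$|\phi(x)|\le k\max\{|x|,e^{-S}\}\ \text{ on }[-1,1],\qquad(k+2)^2e^{-S}\le\epsilon .$$

For any sequence of knots, define

$$J:=\max_{s_j<S}\int_{s_j}^{s_{j+1}}\beta\,ds,\qquad\sigma:=\sum_{s_j<S}\beta(s_j)e^{s_{j+1}-s_j}.$$

Then

$$T_\phi(\epsilon)\le F(S)+k+J+\sigma+4 .\tag{5.4}$$

*Proof.* Take a solution with $\epsilon<R\le1$ on $[0,t_*]$. We show that $t_*$ is at most the right-hand side of (5.4).

The zeros of $x$ are isolated, and $\xi=w\ne0$ at each of them. By (5.3), $\xi$ therefore keeps its sign, and $|\xi|$ is nonincreasing. By oddness we may assume $\xi\ge0$. Then $x$ can cross zero only upward.

*The interval where $x<0$.* If $x(0)\ge0$, put $t_1:=0$ and $c:=1$. Otherwise let $t_1$ be the first zero of $x$, or $t_*$ if there is none, and put

$$c:=\min\big\{1,\max\{|x(t_1)|,\xi(t_1)\}\big\}.$$

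Since $R\le|x|+|W|+\xi\le(k+2)\max\{|x|,\xi,e^{-S}\}$, we have $c\ge e^{-S}$.

On $[0,t_1)$ we have $\dot x=\xi+b|x|$. The time spent there with $|x|\ge c$ is thus at most $F(\log(1/c))$. If $|x|<c$ occurs, then $\xi\ge\xi(t_1)\ge c$, so it lasts at most one time unit. Hence

$$t_1\le F(\log(1/c))+1 .\tag{5.5}$$

We are done unless $t_*>t_2:=t_1+1$. In that case $R(t_1)\le c$, and $x,w>0$ on $(t_1,t_*]$.

*The next time unit.* The function $v:=(x+e^{-S})/w$ satisfies $\dot v\ge1-kv$ on $[t_1,t_*]$. For $t\ge t_2$ it follows that $v\ge(1-e^{-k})/k\ge1/(k+1)$. Consequently,

$$(k+2)^2e^{-S}<R\le x+w\le(k+2)(x+e^{-S}).$$

This gives $x>(k+1)e^{-S}$, and then $w\le(k+2)x$. On $[t_2,t_*]$ we therefore have

$$s:=\log(1/x)\in[\log(1/c),S),\qquad g:=\xi/x\in[0,k+2].$$

*The remaining time.* By (5.3), $\dot s=\beta-g$ and $\dot g=-g/\beta+g\dot s$. Thus

$$\frac d{dt}\big(F(s)-g\big)=1-g\dot s ,\tag{5.6}$$

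and so

$$t_*-t_2\le F(S)-F(\log(1/c))+k+2+\int_{t_2}^{t_*}g\dot s\,dt .\tag{5.7}$$

At a zero of $\dot x$, the local Lipschitz property gives $\frac d{dt}\phi(x)=0$, whence $\ddot x=-x<0$. The set where $\dot s>0$ is therefore empty or a terminal interval. Only this interval contributes positively to the integral, and on it $g<\beta(s)$.

The contribution up to the first knot reached in this interval is at most $J$. Once a knot $s_j$ is reached, monotonicity of $\xi$ gives $g\le\beta(s_j)e^{s-s_j}$ for $s\in[s_j,s_{j+1}]$. The remaining contribution is thus at most $\sigma$. Combining (5.5) and (5.7) proves (5.4). ∎

In (5.4), $F(S)$ is the travel time of the prescribed orbit, and $k+J$ is a delay that is paid once. Three choices of profile match the three lower bounds.

**Proposition 5.2.** There are odd admissible functions with the following properties.

1. For each large $L$, some $\phi$ satisfies $T_\phi(e^{-L})\le2\sqrt L+O(1)$.
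2. A single $\phi$ satisfies $T_\phi(e^{-L})\le2\sqrt{2L}+O(1)$ for all large $L$.
3. For each large $L$, some nondecreasing $\phi$ satisfies $T_\phi(e^{-L})\le3(\pi/2)^{1/3}L^{2/3}+O(L^{1/3})$.

*Proof.* For the first two claims, take a smooth envelope $\bar\beta\ge1$ with $e^{-s}\bar\beta\to0$, and knots spaced at most $1$ apart. Cut a notch at each knot by setting

$$\beta(s):=\min\Big\{\bar\beta(s),\ \inf_j\big(2^{-j}+n_j|s-s_j|\big)\Big\}.\tag{5.8}$$

Choose the slopes $n_j$ so large that the notches are disjoint and the $j$th has width at most $2^{-2j-1}$. Then $\beta$ is a profile, and

$$F(S)\le1+\int_0^S\frac{ds}{\bar\beta},\qquad Q\le2,\qquad\sigma\le2e .$$

*Claim 1.* Take $\bar\beta\equiv\sqrt L$ and $s_j=j/\sqrt L$, so that $J\le1$. By (5.2), we may use $k=\sqrt L+4$ and $S=L+2\log(k+2)$. Then (5.4) gives $2\sqrt L+O(1)$.

*Claim 2.* Take $\bar\beta(s)=\sqrt{1+2s}$ and $s_j=\sqrt j$. Since $\bar\beta\le1+s$, we have $J\le3/2$. Since $\bar\beta$ increases and $e^{-s}\bar\beta$ decreases, we may use $k=\bar\beta(S)+4$, with $S=L+2\log L$ for large $L$. Then (5.4) gives $2\sqrt{1+2S}+O(1)=2\sqrt{2L}+O(1)$.

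*Claim 3.* Put

$$\lambda:=(2L/\pi)^{1/3},\qquad m:=\pi\lambda/2,\qquad\beta_0:=e^{-m}/L,\qquad s_j:=jm .$$

Let $\beta$ have period $m$, with

$$\beta(s):=\min\Big\{\sqrt{(1+\beta_0^2)e^{2s}-1},\ \lambda\Big\}\qquad\text{on }[0,m-\beta_0^2],$$

and let it return linearly to $\beta_0$ on $[m-\beta_0^2,m]$.

On the rising part $\beta'=\beta+1/\beta$, and elsewhere $\beta'\le0$. By (5.1), $d\phi/dx=\beta+1/\beta-\beta'\ge0$ almost everywhere, so $\phi$ is nondecreasing.

The rising part contributes $\int d\beta/(1+\beta^2)\le\pi/2$ to $F(m)$. The constant part contributes at most $m/\lambda=\pi/2$, and the falling part at most $\beta_0$. Hence $F(m)\le\pi+\beta_0$, and $Q\le4$ for large $L$. With $k=\lambda+8$ and $S=L+2\log(k+2)$, we obtain

$$F(S)\le\frac{2L}\lambda+O(1),\qquad J\le\frac{\pi\lambda^2}2,\qquad\sigma\le\frac{S/m+1}L=O(1).$$

Since $2L/\lambda+\pi\lambda^2/2=3(\pi/2)^{1/3}L^{2/3}$, the claim follows from (5.4). ∎

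The same construction shows that the slow solution in the lower bounds must be allowed to depend on $\epsilon$.

**Corollary 5.3.** There is an admissible $\phi$ for which every solution starting in the unit disc reaches the origin in finite time. No admissible $\phi$ makes these times uniformly bounded.

*Proof.* Use (5.8) with $\bar\beta(s)=e^{s/2}$ and $s_j=j$, so that $F(\infty)\le3$. Suppose a solution never reaches the origin, and assume $\xi\ge0$ as before.

By (5.3), $x$ cannot stay negative for longer than $F(\infty)$. Once $x>0$, the derivative $\dot x$ must eventually become negative, since otherwise $w\to-\infty$. It then stays negative. As in Proposition 5.1, $\int g\dot s\,dt$ is bounded from then on by $2e$ plus the integral of $\beta$ over one knot interval. Integrating (5.6) bounds the remaining time, a contradiction.

The second statement follows from (3.3). ∎

## VI. ATAN- and SRF-PLL

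Propositions 3.2, 3.3, 4.2 and 5.2 give the asymptotic solution of Problem 2.3.

**Corollary 6.1.** Let Assumptions 2.1 and 2.2 hold. Consider the gATAN-PLL with initial errors in $\delta^2+\tilde\omega^2/K_I\le\varrho^2$, where $0<\varrho<\pi$. Its worst-case settling time, in units of $1/\sqrt{K_I}$, satisfies

$$\inf_{\phi}T_\phi(e^{-L})=2\sqrt L+O(1),$$

$$\inf_{\phi\ \text{nondecreasing}}T_\phi(e^{-L})=3(\pi/2)^{1/3}L^{2/3}+O(L^{5/9}\log L),$$

$$\min_\phi\ \limsup_{L\to\infty}\frac{T_\phi(e^{-L})}{\sqrt L}=2\sqrt2 ,$$

where $\phi$ ranges over admissible functions.

In terms of decay, one fixed design achieves $R(t)\le\exp(-t^2/8+O(t))$ as $t\to\infty$, uniformly on the unit disc. No design achieves a uniform bound $Ce^{-ct^2}$ with $c>1/8$.

The gSRF-PLL reduces to the same system through the classical Conti–Filippov transformation for Liénard equations.

**Corollary 6.2.** Let Assumptions 2.1 and 2.2 hold, and put $K:=\gamma^2V^2K_I$. Consider the gSRF-PLL with initial errors in

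$$4\sin^2(\delta/2)+\tilde\omega^2/K\le\varrho^2,\qquad0<\varrho\le\sqrt2 .$$

Define its settling time as the worst-case time needed to bring the left-hand side down to $\epsilon^2\varrho^2$. In units of $1/\sqrt K$, this time obeys the three formulas of Corollary 6.1.

*Proof.* The initial set is invariant, and on it $|\delta|\le\pi/2$ modulo $2\pi$. Put

$$x:=\frac2\varrho\sin\frac\delta2,\qquad w:=\frac{\tilde\omega}{\varrho\sqrt K},\qquad d\tau:=\sqrt K\cos\frac\delta2\,dt .$$

In the time $\tau$, the system (2.1) is exactly (2.2), with $\phi(x)=K_P\Phi(\gamma^2V^2\sin\delta)/(\varrho\sqrt K)$. The map $x\mapsto\sin\delta$ is an increasing homeomorphism of $[-1,1]$ onto its image. Every admissible $\phi$ therefore arises in this way, and monotonicity is preserved in both directions. Moreover,

$$1\le\sqrt K\,\frac{dt}{d\tau}=\Big(1-\frac{\varrho^2x^2}4\Big)^{-1/2}\le1+\frac{|x|}2 .$$

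The first inequality transfers the lower bounds. For the designs (5.1), $x$ changes sign at most once. The integral $\int|x|\,d\tau$, which is the total variation of $w$, is then at most $4$. The upper bounds thus increase by at most $2$. ∎

**Remark 6.3.** Inequality (3.3) also applies at ordinary tolerances. For $\epsilon=10^{-2}$ it gives $T_\phi>1.75$, while (2.3) gives $T_\phi<7.3$ at critical damping. No choice of $\Phi$ can therefore improve the worst-case $1\%$ settling time of the critically damped ATAN-PLL by a factor of $4.2$. For the value $K_I=10^3$ used in [1], every gATAN-PLL needs more than $55$ ms from some initial error.

**Remark 6.4.** The designs of Section V establish sharpness and are not proposed as practical tunings. They have very narrow features, and we make no claim about their behaviour under noise or sampling.

## VII. Conclusions

We have determined, for small tolerances and a fixed integral gain, how far the free nonlinearity of a passivity-based PLL can reduce its worst-case settling time in the noise-free model. The linear law $L$ improves to $3(\pi/2)^{1/3}L^{2/3}$ under monotone shaping and to $2\sqrt L$ under arbitrary shaping, and both constants are optimal. Two questions remain open here: the best constant for a single monotone nonlinearity serving all tolerances, and the optimal law when the slope of $\Phi$ is bounded in advance.
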